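# How much is a hidden source worth? A tight law of privacy amplification for gossip and other imperfectly anonymous channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted shuffler amplifies the differential privacy of locally randomized reports by hiding who sent what. A real network hides this only in part, since each report comes with routes and timestamps that point towards its source. How much amplification survives? We answer this question for arbitrary channels that handle reports independently. Suppose that nodes participate with probability at most $1/2$, and that no single observation designates a node with probability above a small multiple of $1/\log(1/\delta)$. Then one explicit equation gives the privacy loss, up to universal constants in $\epsilon$ and $\log(1/\delta)$. The upper and lower bounds match for each channel, each choice of randomizers and each pair of neighboring datasets. It follows that *prediction uncertainty*, a weak anonymity notion introduced for gossip, suffices for amplification. This implication is false if no node ever drops out. We then settle the question of Bellet, Guerraoui and Hendrikx on whether gossip naturally amplifies the privacy of message contents. With $f$ curious nodes out of $n$, it matches a trusted shuffler up to $f\approx\sqrt n$. Beyond that point, the privacy loss is multiplied by about $f/n$, and no protocol that spreads reports independently and in the clear does better.

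## 1 Introduction

Anonymity amplifies privacy. If $n$ users each run an $\epsilon_0$-differentially private randomizer with $\epsilon_0\le1$, and a shuffler erases the origin of the reports, the result is $(\epsilon,\delta)$-differentially private with $\epsilon=O(\epsilon_0\sqrt{\log(1/\delta)/n})$ [1, 4, 6, 7]. Shufflers are costly to build. Gossip protocols, on the other hand, provide some anonymity at no cost. Bellet, Guerraoui and Hendrikx [2] quantified it, and asked whether it could amplify the privacy of message contents as a shuffler does.

The obstacle is that this anonymity is far from perfect. Against $f$ curious nodes, the source cannot be hidden with a pure privacy parameter below $\ln(f-1)$, and on poorly connected graphs no finite parameter is possible [9]. The general theorems for imperfect shufflers add such a parameter to the final $\epsilon$ [8, 17], so they give nothing here. The underlying question goes beyond gossip: *what does an arbitrary, partial form of anonymity give in differential privacy?*

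Our main result, Theorem 1, answers it with a formula. Let $\nu$ and $\nu'$ be the densities of what the adversary observes about the target's report, metadata included, under two values of its input. Let $\Lambda$ be the sum of the corresponding densities of the other nodes. The privacy loss is a norm-like functional of $(\nu-\nu')/\Lambda$, up to constants on both sides. Nodes may all have different distributions, these distributions need not have any common part, and the metadata may depend on the content.

We draw two sets of consequences. The first identifies the notion of anonymity that matters. Under $c$-prediction uncertainty [2], no observation gives a node a posterior probability above $1/(1+c)$ of being the source. This notion assumes a uniform prior, and is much weaker than differential privacy of the source. Yet, when nodes may drop out, it yields the worst-case guarantee of a shuffler with $c$ users (Theorem 7). Conversely, amplification forces prediction uncertainty outside a rare event (Theorem 9). Some dropouts are necessary, because otherwise the adversary can isolate a report by counting (Proposition 10).

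The second set of consequences concerns gossip. We analyze the muting protocol of [2], with random start times, against colluding nodes that read contents and global timestamps. The analysis covers regular graphs (Theorem 11). On the complete graph it needs no dropouts, and it is matched by a lower bound for all protocols that spread reports independently and in the clear (Theorem 12). Table 1 shows the three regimes. In particular, when $f/n$ is constant, as assumed in [2], the hoped-for amplification does not occur at polynomially small $\delta$.

| Number $f\ge 1$ of curious nodes | Optimal $\epsilon/\epsilon_0$ |
|---|---|
| $O(\sqrt{n/\log n}\,\log\log n)$ | $\Theta(\sqrt{\log n/n})$, as for a trusted shuffler |
| from there to a small multiple of $n/\log n$ | $\Theta\big(\frac fn\cdot\frac{\log n}{\log\log n}\big)$ |
| $\Omega(n\log\log n/\log n)$ | $\Theta(1)$ |

*Table 1: Amplification by gossip on the complete graph, for constant $\epsilon_0$ and $\delta=n^{-10}$.*

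The main difficulty is that the adversary can de-anonymize all reports jointly. Its posterior is a ratio of permanents, which can be far more concentrated than the posterior for a single report. We avoid permanents by letting the target *impersonate* a randomly chosen silent node. This turns the likelihood ratio into a sum of conditionally independent terms.

Sections 2 and 3 present earlier work and the model. Section 4 proves the general law, and Sections 5 and 6 derive its consequences. Appendix A treats extensions of the model, and Appendix B contains one deferred proof. We have not optimized constants.

## 2 Background and Related Work

### 2.1 Hiding the Source of a Gossip

Forwarding along a random walk to hide a sender goes back to Crowds [13] and is the basis of Dandelion [3]. Bellet et al. [2] introduced differential privacy and prediction uncertainty for the source of a gossip on the complete graph. Guerraoui et al. [9] extended the study to expanders. These works protect the identity of the source, whereas we protect its data. We borrow from them the attack that blames the first node to contact the adversary. From [9] we also take the reduction of gossip to a random walk that is stopped when it branches or is observed.

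### 2.2 Amplification by Shuffling

Amplification by a perfect shuffler was established in [4, 6] and sharpened by the *blanket* [1] and *clone* [7] arguments. The optimal worst-case bound is
$$\epsilon=O\Big(\tanh(\epsilon_0/2)\sqrt{e^{\epsilon_0}\log(1/\delta)/n}\Big)$$
when $e^{\epsilon_0}\log(1/\delta)\ll n$ [7]. Both arguments extract one distribution that every user produces with some probability. We use clones for the contents in Section 5. For metadata there may be no such distribution, since distant nodes can leave disjoint traces.

Recent work refines the analysis of the perfect shuffler for a given randomizer shared by all users [14, 15]. With trivial metadata, Theorem 1 also applies to the perfect shuffler with client sampling. It loses constant factors, but holds at finite $n$, for every dataset and for user-dependent randomizers.

### 2.3 Imperfect Shufflers

The closest general results concern differentially oblivious shufflers [17] and imperfect shufflers [8]. They give useful amplification only when the anonymity loss is itself small. We take from [8] the use of Laplace-distributed sending times. Network shuffling [12] obtains amplification from random walks, assuming encrypted reports, no collusion and no traffic analysis. Amplification by decentralization [5] concerns a token that accumulates noisy contributions, rather than individual reports. Finally, it is known in traffic analysis that matching all messages at once strengthens an attack [16]. Proposition 10 is an extreme instance of this effect.

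## 3 A Model of Content Privacy over Anonymous Channels

### 3.1 Inputs and Outputs

There are $n$ nodes, of which $f$ are curious: they follow the protocol and pool what they see. The honest nodes are numbered $0,\dots,N$, and node $0$ is an arbitrary target. Each honest node holds an input. It secretly decides whether to participate, with a probability that does not depend on the input. If it participates, it issues one report. The *observation* of a report is everything that the adversary learns about it, such as its content and the endpoints and times of intercepted messages.

**Assumption 1.** Participation decisions and observations are independent across nodes. The adversary receives the multiset of observations.

We identify distributions with densities for a common reference measure. Node $j\ge1$ produces an observation with density $\nu_j$, and is *silent* with probability $1-\int\nu_j$. The target has density $\nu$ or $\nu'$ according to its input, and $\int\nu=\int\nu'$. We set
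$$\Lambda=\sum_{j=1}^N\nu_j.$$
We write $Z$ for the random multiset produced by nodes $1,\dots,N$, and $Z+z$ for this multiset with $z$ added.

### 3.2 Privacy Definitions

Let $P$ and $P'$ be the laws of the adversary's view under the two inputs. The expectation of a bounded function $\phi$ of the view is
$$P\phi=\mathbb E\phi(Z)+\int\nu(z)\,\mathbb E[\phi(Z+z)-\phi(Z)]\,dz,\tag{1}$$
and similarly for $P'$. The instance is *$(\epsilon,\delta)$-private* if $P\phi\le e^\epsilon P'\phi+\delta$ for all $\phi$ with values in $[0,1]$, and the same holds with $P$ and $P'$ exchanged. A protocol is *$(\epsilon,\delta)$-DP for node $0$* if this holds for all inputs.

An instance has *$c$-prediction uncertainty* if, pointwise,
$$\max(\nu,\nu',\nu_1,\dots,\nu_N)\le\Lambda/c.\tag{2}$$
Up to a change of $c$ by one, this is the notion of [2] applied to whole observations. It constrains only the posterior given a *single* observation.

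## 4 The Amplification Law

Fix $L\ge1$, which plays the role of $\ln(1/\delta)$, and let $H(x)=x(e^x-1)$. Let $\lambda\ge0$ be integrable, and let $\Delta$ vanish wherever $\lambda$ does. With $g=\Delta/\lambda$ and $0/0=0$, define
$$\Psi_L(\Delta,\lambda)=\inf\Big\{t>0:\ \int\lambda\,H\big(L\min(|g|/t,1)\big)\le L\Big\}.\tag{3}$$
The integral is continuous and nonincreasing in $t$. Intuitively, $\Psi_L$ is the deviation reached with probability $e^{-L}$ by the sum of $g$ over a Poisson process of intensity $\lambda$. It is in the spirit of Latała's formula for moments of independent sums [11].

**Theorem 1 (Amplification law).** *Suppose that every honest node participates with probability at most $1/2$, and that (2) holds with $c\ge16L$. Let $\Psi=\Psi_L(\nu-\nu',\Lambda)$.*

1. *The instance is $(\epsilon,7e^{-L})$-private with $e^\epsilon-1=40\Psi$.*
2. *If it is $(\epsilon,\delta)$-private with $\delta\le\Psi e^{-3L}/22$, then $e^\epsilon-1\ge\Psi/16$.*

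Thus the other nodes matter only through the sum $\Lambda$. The two values of $\ln(1/\delta)$ are of the same order unless $\Psi<e^{-L}$, and in that case the instance is already $(0,47e^{-L})$-private. Appendix A.1 covers higher participation rates. The next lemma gives closed-form bounds on $\Psi_L$.

**Lemma 2.** *For $\sigma,b>0$, let*
$$T(\sigma,b)=\frac{bL}{\ln(1+b\sqrt L/\sigma)}\le\sigma\sqrt L+bL.$$
*If $|g|\le b$ and $\int\lambda g^2\le\sigma^2$, then $\Psi_L\le T(\sigma,b)$. If the space is split into two parts on which these bounds hold with $(\sigma_1,b_1)$ and $(\sigma_2,b_2)$, then $\Psi_L\le2\max_iT(\sigma_i,b_i)$.*

*Proof.* The displayed inequality follows from $\ln(1+y)\ge y/(1+y)$. Let $t=T(\sigma,b)$ and $x=bL/t$. Since $H(y)/y^2$ is increasing,
$$\int\lambda H(L|g|/t)\le\frac{\sigma^2}{b^2}H(x)\le\frac{\sigma^2}{b^2}(e^x-1)^2=L.$$
For two parts, apply this to each and use $H(y/2)\le H(y)/2$. ∎

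### 4.1 Impersonating a Silent Node

For later use, we allow the target to hide behind only a part of each $\nu_j$.

**Definition 3 (Cover).** Let $0<\rho\le1/2$. Nonnegative functions $\lambda_1,\dots,\lambda_N$ with sum $\lambda$ form a *$(\rho,k)$-cover* if $\max(\nu,\nu')\le\lambda/k$, every node $j\ge1$ is silent with probability at least $\rho$, and
$$\lambda_j\le\nu_j,\qquad\int\lambda_j\le\rho,\qquad\lambda_j\le2\rho\lambda/k.$$

**Lemma 4 (Impersonation).** *Consider a $(\rho,k)$-cover with $k\ge16L$. Let $|\Delta|\le\lambda/k$ and $\int|\Delta|\le2$. For every $\phi$ with values in $[0,1]$,*
$$\int\Delta(z)\,\mathbb E\phi(Z+z)\,dz\le\Big(\int\Delta+20\Psi_L(\Delta,\lambda)\Big)\mathbb E\phi(Z)+7e^{-L}.$$

*Proof.* Lemma 2 gives
$$\Psi_L(\Delta,\lambda)\le\sqrt{2L/k}+L/k<1/2.\tag{4}$$
It suffices to prove the claim with $\Psi_L$ replaced by an arbitrary $t\in(\Psi_L,1/2]$.

**(Truncation)** Let $U=\{|g|>t\}$. By (3), $\int_U\lambda\le1/(e^L-1)\le2e^{-L}$, so $\int_U|\Delta|\le e^{-L}/8$. Setting $\Delta$ to zero on $U$ therefore changes each side by at most $e^{-L}/8$. We may now assume that
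$$\int\lambda H(L|g|/t)\le L,\tag{5}$$
provided that we prove the claim with error $6e^{-L}$.

**(Attributing the target's report to another node)** Generate the behavior of each node $j\ge1$ independently, in three exclusive ways:

- with probability $\rho$, it joins a set $A$ and is silent;
- with density $\lambda_j$, it joins a set $B$ and emits an observation $Z_j$;
- otherwise, it emits according to $\nu_j-\lambda_j$, or is silent with the remaining probability.

Define
$$w_j=\frac{\lambda_j}{\rho\lambda},\qquad\alpha_A=\sum_{j\in A}w_j,\qquad r(x)=\frac1{\max(x,1/2)}.$$
The function $r$ is at most $2$ and is $4$-Lipschitz. Moreover $xr(x)\in[0,1]$ for $x\ge0$, with value $1$ for $x\ge1/2$.

Fix $z$ with $\Delta(z)\ne0$. Then $\alpha_A(z)$ has mean $1$ and is a sum of independent variables in $[0,2/k]$. The Chernoff bound gives $\Pr(\alpha_A(z)<1/2)\le e^{-k/16}\le e^{-L}$. Hence inserting the factor $\alpha_A(z)r(\alpha_A(z))$ inside the expectation changes $\int\Delta(z)\mathbb E\phi(Z+z)\,dz$ by at most $2e^{-L}$.

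Next, $\Delta\alpha_A=\rho^{-1}\sum_{j\in A}g\lambda_j$. For each $j$,
$$\frac1\rho\int g(z)\lambda_j(z)\,\mathbb E\big[\mathbf 1_{j\in A}\,r(\alpha_A(z))\,\phi(Z+z)\big]dz=\mathbb E\big[\mathbf 1_{j\in B}\,g(Z_j)\,r(\alpha_{A\cup\{j\}}(Z_j))\,\phi(Z)\big].$$
To check this, condition on the nodes other than $j$, which contribute a set $A'$ and a multiset $Z'$. Both sides become $\int g(z)\lambda_j(z)r(\alpha_{A'\cup\{j\}}(z))\phi(Z'+z)\,dz$. This identity is a finite analogue of the Mecke formula [10].

Set
$$W=\sum_{j\in B}g(Z_j)\,r(\alpha_{A\cup\{j\}}(Z_j)).$$
Summing over $j$, we obtain
$$\Big|\int\Delta(z)\,\mathbb E\phi(Z+z)\,dz-\mathbb E[W\phi(Z)]\Big|\le2e^{-L}.\tag{6}$$
The choice $\phi=1$ gives $\mathbb EW\le\int\Delta+2e^{-L}$.

**(Concentration given $A$)** Let $\psi(x)=e^x-1-x$ and $\theta=L/(10t)$. Note that $\psi(x)\le\psi(|x|)$. Given $A$, the contributions to $W$ of the nodes $j\notin A$ are independent, and $j$ joins $B$ with density $\lambda_j/(1-\rho)\le2\lambda_j$. The inequality $\mathbb Ee^V\le\exp(\mathbb EV+\mathbb E\psi(V))$, applied to each contribution, yields
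$$\mathbb E[e^{\theta W}\mid A]\le\exp\Big(\theta m(A)+2\int\lambda\,\psi(2\theta|g|)\Big),\tag{7}$$
where
$$m(A)=\mathbb E[W\mid A]=\frac1{1-\rho}\sum_{j\notin A}\int\lambda_j\,g\,r(\alpha_A+w_j).$$

**(Concentration of $m(A)$)** Adding a node $i$ to $A$ removes one term of this sum, and shifts the argument of $r$ by $w_i$ in the others. So it changes $m(A)$ by at most
$$4\int\lambda_i|g|+8\int\lambda|g|w_i\le a_i:=\frac{10}\rho\int\lambda_i|g|.$$
Reveal the indicators $\mathbf 1_{i\in A}$ one at a time. The $i$-th increment of the Doob martingale of $m(A)$ is $(\mathbf 1_{i\in A}-\rho)d_i$, where $d_i$ depends only on earlier indicators and $|d_i|\le a_i$. Its conditional exponential moment is
$$e^{-\theta\rho d_i}\big(1+\rho(e^{\theta d_i}-1)\big)\le e^{\rho\psi(\theta a_i)}.$$
The function $\psi$ is convex with $\psi(0)=0$, and $\lambda_i/\rho$ has mass at most $1$. Jensen's inequality thus gives $\rho\psi(\theta a_i)\le\int\lambda_i\psi(10\theta|g|)$. Consequently,
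$$\mathbb Ee^{\theta(m(A)-\mathbb EW)}\le\exp\int\lambda\,\psi(10\theta|g|).\tag{8}$$

**(Conclusion)** For $x\ge0$ we have $2\psi(2x)\le\psi(10x)$ and $2\psi(x)\le H(x)$. Together, (5), (7) and (8) give $\mathbb Ee^{\theta(W-\mathbb EW)}\le e^L$. Since $x_+\le e^{\theta x}/(e\theta)$,
$$\mathbb E(W-\mathbb EW-20t)_+\le\frac{10t}{eL}\,e^{-L}\le2e^{-L}.$$
Therefore $\mathbb E[W\phi(Z)]\le(\mathbb EW+20t)\mathbb E\phi(Z)+2e^{-L}$. With (6) and the bound on $\mathbb EW$, the total error is $6e^{-L}$. ∎

**Corollary 5.** *If there is a $(\rho,k)$-cover with $k\ge4000L$, the instance is $(\epsilon,14e^{-L})$-private with $e^\epsilon-1=40\Psi_L(\nu-\nu',\lambda)$.*

*Proof.* By (1) and Lemma 4 with $\Delta=\nu-\nu'$,
$$P\phi-P'\phi\le20\Psi_L(\nu-\nu',\lambda)\,\mathbb E\phi(Z)+7e^{-L}.\tag{9}$$
By (4), both $\Psi_L(\nu-\nu',\lambda)$ and $\Psi_L(-\nu',\lambda)$ are at most $1/40$. Lemma 4 with $\Delta=-\nu'$ and (1) then give $P'\phi\ge\frac12\mathbb E\phi(Z)-7e^{-L}$. Substituting in (9) proves one direction, and the other is symmetric. ∎

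### 4.2 A Matching Attack

The following bound requires neither dropouts nor prediction uncertainty.

**Lemma 6.** *Let $h$ take values in $[0,e^L-1]$, vanish where $\nu<\nu'$, and satisfy $\int\Lambda h\ln(1+h)\le L$. If the instance is $(\epsilon,\delta)$-private, then*
$$\frac12\int(\nu-\nu')h\le(e^\epsilon-1)\Big(1+\int\nu'h\Big)+e^{3L+1}\delta.$$

*Proof.* For $j\ge1$, let $Y_j=1+h(z)$ if node $j$ emits $z$, and $Y_j=1$ if it is silent. Let $y_j=\mathbb EY_j\ge1$. For a multiset $S$, define
$$X(S)=\prod_{z\in S}(1+h(z))\Big/\prod_{j=1}^Ny_j.$$
Then $\mathbb EX(Z)=1$. By independence,
$$\mathbb E[X(Z)\ln X(Z)]=\sum_j\frac{\mathbb E[Y_j\ln Y_j]-y_j\ln y_j}{y_j}\le\int\Lambda\big[(1+h)\ln(1+h)-h\big]\le L.$$
The first inequality holds because each numerator is nonnegative, $y_j\ge1$, and $y_j\ln y_j\ge y_j-1$.

As $x\ln x\ge-1/e$, we get $\mathbb E[X(Z)(\ln X(Z))_+]\le L+1/2$. Markov's inequality under the law tilted by $X$ gives
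$$\mathbb E\big[X(Z)\mathbf 1_{X(Z)\le e^{2L+1}}\big]\ge1/2.$$

Take $\phi=\min(X,e^{3L+1})$. The difference $\phi(Z+z)-\phi(Z)$ is nonnegative, vanishes when $h(z)=0$, and equals $h(z)X(Z)$ when $X(Z)\le e^{2L+1}$. So (1) gives $P\phi-P'\phi\ge\frac12\int(\nu-\nu')h$. On the other hand, privacy gives $P\phi-P'\phi\le(e^\epsilon-1)P'\phi+e^{3L+1}\delta$. Finally, $P'\phi\le P'X=1+\int\nu'h$. ∎

*Proof of Theorem 1.* **(Guarantee)** The functions $\lambda_j=\nu_j$ form a $(1/2,c)$-cover. Inequality (9) only used $k\ge16L$, so it applies. The target is silent with probability at least $1/2$, hence $\mathbb E\phi(Z)\le2P'\phi$. The same argument applies with $P$ and $P'$ exchanged.

**(Attack)** We may assume $\Psi>0$. By continuity, the integral in (3) equals $L$ at $t=\Psi$. Let $x=L\min(|g|/\Psi,1)$ and $h=e^x-1$. Then $\int\Lambda h\ln(1+h)=L$, and
$$\int|\nu-\nu'|\,h\ge\frac\Psi L\int\Lambda xh=\Psi.$$
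After exchanging $\nu$ and $\nu'$ if needed, at least half of this integral comes from $\{\nu>\nu'\}$. Set $h$ to zero elsewhere. Since $h\le(e-1)+h\ln(1+h)$, we have $\int\nu'h\le(e-1)/2+L/c<1$. Lemma 6 yields $\Psi/4\le2(e^\epsilon-1)+\Psi/8$. ∎

## 5 Anonymity vs. Amplification

We now separate the content of a report from the way it travels.

**Assumption 2.** Each node $j$ participates with probability $q\ge1/2$. Its observation is a pair formed by a *trace* with probability density $\mu_j$ and an independent *content* with density $R_{x_j}$, where $x_j$ is its input. The randomizer is $\epsilon_0$-locally private for some $\epsilon_0>0$, that is, $R_x\le e^{\epsilon_0}R_{x'}$ for all $x,x'$.

We use the notation
$$\gamma=\frac1{1+e^{\epsilon_0}},\quad\beta=1-2\gamma=\tanh\frac{\epsilon_0}2,\quad\bar\mu=\sum_{j=0}^N\mu_j,\quad\pi_j=\frac{\mu_j}{\bar\mu},\quad\chi=\int\mu_0\pi_0.$$
Here $\pi_j$ is the posterior probability that $j$ is the source, under a uniform prior. The channel has $c$-prediction uncertainty in the sense of [2] if $\pi_j\le1/(1+c)$ for all $j$. The number $\chi$ is the expected posterior probability of the target when it really is the source. The Cauchy–Schwarz inequality gives $\chi\ge1/n$.

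### 5.1 Prediction Uncertainty Is Sufficient

**Theorem 7.** *Let $\rho=\min(1-q,\gamma/8)$. If the channel has $c$-prediction uncertainty and $\rho c\ge8000L$, then the protocol is $(\epsilon,14e^{-L})$-DP for node $0$, with*
$$e^\epsilon-1\le160\,\beta\left(\sqrt{\frac{\chi L}\rho}+\frac L{\rho c}\right).$$

*Proof.* Let $x,x'$ be the two inputs of the target, and let $\bar R=(R_x+R_{x'})/2$. Local privacy gives $R_{x_j}\ge e^{-\epsilon_0}\bar R$ and $|R_x-R_{x'}|\le2\beta\bar R$.

Take $\lambda_j=\rho\mu_j\bar R$. Then $\lambda_j\le\nu_j$ and $\int\lambda_j=\rho$. The sum is $\lambda=\rho(\bar\mu-\mu_0)\bar R$, and $\bar\mu-\mu_0\ge c\mu_j$ for every $j\ge0$. Since $\max(\nu,\nu')\le2\mu_0\bar R$, this is a $(\rho,\rho c/2)$-cover.

We also have $|\nu-\nu'|\le2\beta\mu_0\bar R$ and $\lambda\ge\rho\bar\mu\bar R/2$. So $g=(\nu-\nu')/\lambda$ satisfies, for every set $E$ of traces,
$$|g|\le\frac{4\beta\pi_0}\rho,\qquad\int_{\text{trace}\in E}\lambda g^2\le\frac{8\beta^2}\rho\int_E\mu_0\pi_0.\tag{10}$$
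Corollary 5 and Lemma 2 conclude the proof. ∎

Since $\chi\le1/c$, a dropout rate of $\gamma/8$ gives $\epsilon=O(\beta\sqrt{e^{\epsilon_0}L/c})$. This is the bound of [7] for a perfect shuffler with $c$ users. When the first term dominates, the effective number of users is $1/\chi$, which can be much larger than $c$.

### 5.2 Prediction Uncertainty Is Necessary

Our lower bounds use *randomized response*, which reports a bit and flips it with probability $\gamma$. They hold in the regime
$$1/\gamma\le n,\qquad L\ge2\ln n,\qquad\delta\le\beta e^{-4L}/22.\tag{11}$$
In this regime, $Ln\le Le^{L/2}\le e^L-1$ and $1/(2n)\ge e^{-L}$.

**Lemma 8.** *Assume (11). Let $u$ map traces to $[0,e^L-1]$, with $\gamma\int\bar\mu u\ln(1+u)\le L$ and $\int\mu_0u\ge e^{-L}$. If randomized response over the channel is $(\epsilon,\delta)$-DP for node $0$, then*
$$e^\epsilon-1\ge\frac\beta{16}\min\Big(\int\mu_0u,\ \frac1\gamma\Big).$$

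*Proof.* Scale $u$ down so that $a=\int\mu_0u$ equals this minimum. Give input $0$ to all other nodes, and let $\nu,\nu'$ correspond to inputs $1,0$ of the target. Let $h$ equal $u$ on observations with content $1$, and vanish on the others. On the former, $\Lambda\le\gamma\bar\mu$. Moreover, $\int(\nu-\nu')h=q\beta a$ and $\int\nu'h=q\gamma a\le1$. Lemma 6 gives $\beta a/4\le2(e^\epsilon-1)+\beta a/8$. ∎

**Theorem 9.** *Assume (11), and suppose that randomized response over some channel is $(\epsilon,\delta)$-DP for node $0$. Then*
$$e^\epsilon-1\ge\frac\beta{16}\min\Big(\sqrt{\chi L/\gamma},\ 1/\gamma\Big).$$
*Furthermore, if $\pi\in[1/n,1]$ and the event $E=\{\pi_0\ge\pi\}$ has $\mu_0(E)\ge2e^{-L}/\gamma$, then $e^\epsilon-1\ge\pi(e^{\epsilon_0}-1)/16$.*

*Proof.* For the first claim, apply Lemma 8 to $u=\pi_0\sqrt{L/(\gamma\chi)}$. This function satisfies $u\le Ln$, $\gamma\int\bar\mu u^2=L$ and $\int\mu_0u=\sqrt{\chi L/\gamma}$.

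For the second, take $u=\pi\mathbf 1_E/(\gamma\mu_0(E))\le e^L/2$. Since $\bar\mu(E)\le\mu_0(E)/\pi$, we have $\gamma\int\bar\mu u\le1$, so the lemma applies. Finally, $\int\mu_0u=\pi/\gamma$ and $\beta/\gamma=e^{\epsilon_0}-1$. ∎

So a channel that divides $e^{\epsilon_0}-1$ by a factor $F$ must keep the posterior of the true source at $O(1/F)$, except on a rare event.

### 5.3 Dropouts Are Necessary

**Proposition 10 (Counting attack).** *For every integer $d\ge2$, there is a channel with $(d-1)$-prediction uncertainty over which randomized response is $(\epsilon,\delta)$-DP only if*
$$\delta\ge\tfrac14q^{d+1}\gamma\,(e^{\epsilon_0}-e^\epsilon).$$

*Proof.* Besides the target, take $d$ groups of $d$ nodes. A node of group $a$ leaves the trace $(a,b)$, with $b$ uniform in $\{1,\dots,d\}$. The target leaves $(a,1)$, with $a$ uniform. Then $\bar\mu\ge1$ and $\mu_j\le1/d$, so $\pi_j\le1/d$.

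Consider the event that some label $a$ occurs $d+1$ times as a first coordinate, and that $(a,1)$ occurs exactly once, with content $1$. It happens exactly when the target and its chosen group all participate, no member of this group draws $b=1$, and the target reports $1$. Its probability is $q^{d+1}(1-1/d)^d$ times $\gamma e^{\epsilon_0}$ or $\gamma$, according to the target's input. The claim follows from $(1-1/d)^d\ge1/4$. ∎

For $q=1$ there is no amplification at small $\delta$, however large $c$ is. For constant $\epsilon_0$, Theorem 7 and Proposition 10 show that the dropout rate needed in general is of order $\ln(1/\delta)/c$.

## 6 Optimal Amplification by Gossip

In this section, each report is spread in the clear by its own execution of a gossip protocol. For every message sent or received by a curious node, the adversary sees the endpoints, the global time, the content and the report to which it belongs. We write $\ell=\ln(1+L/\gamma)$.

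### 6.1 Privacy Guarantees

We use the synchronous muting protocol of [2]. In each round, every active node sends the report to a uniform neighbor and stays active with probability $s$. Recipients are active in the next round. The source becomes active at a random time $\tau\in\mathbb Z$, with law $\omega(\tau)\propto e^{-p|\tau|/2}$. The execution runs forever, and stopping it at a public deadline only removes information. As in [2], the complete graph has loops, so its degree is $n$.

**Theorem 11.** *There is a universal constant $K$ with the following property. Consider a connected $d$-regular graph in which each honest node has at most $pd$ curious neighbors. Suppose that*
$$1/d\le p\le\gamma/(KL),\qquad0\le s\le p,\qquad1/2\le q\le1-\gamma/8.$$
*Then the protocol is $(\epsilon,14e^{-L})$-DP for every honest node, with*
$$e^\epsilon-1\le K\beta\left(\sqrt{\frac L{\gamma D}}+\Gamma\,\frac{pL}{\gamma\ell}\right).$$
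*This holds for $(D,\Gamma)=(d,1)$. It also holds for $(D,\Gamma)=(n,1/(1-\zeta))$, where $\zeta$ is the maximum of $0$ and the second largest eigenvalue of the random walk. On the complete graph, with $p=f/n$, it holds for every $q\in[1/2,1]$.*

*Proof sketch.* We disclose the time and place at which the initial random walk is first observed or may branch. The posterior of the source is then bounded by $3p$ times a Green function of the walk. This gives $c=\Omega(1/p)$ and $\chi=O(1/D+\Gamma^2p^2)$, and we evaluate $\Psi_L$ using (10). On the complete graph, a component shared by all traces replaces the dropouts. The full proof is in Appendix B. ∎

The first choice of $(D,\Gamma)$ requires no expansion. The second shows that a graph with constant spectral gap and evenly spread curious nodes gives the same order of amplification as the complete graph.

### 6.2 Fundamental Limits

Consider any protocol that satisfies Assumptions 1 and 2 and delivers each report to all nodes almost surely. The protocol does not know which nodes are curious. A node can send a report only if it is the source or has received it earlier.

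**Theorem 12.** *Assume (11) and $1\le f<n$. On any graph, suppose that randomized response over such a protocol is $(\epsilon,\delta)$-DP for every set of $f$ curious nodes and every honest node. Then*
$$e^\epsilon-1\ge\frac1{48}\min\left\{\beta\left(\sqrt{\frac L{\gamma n}}+\frac fn\cdot\frac L{\gamma\ell}\right),\ e^{\epsilon_0}-1\right\}.$$

*Proof.* Let $p=f/n$. For a curious set $\mathcal C$ and $v\notin\mathcal C$, let $E_v$ be the set of traces in which the first message received by a curious node comes from $v$. Ties are broken by a fixed rule. Let $a_v=\mu_v(E_v)$ and $b_v=\bar\mu(E_v)$. The sets $E_v$ are disjoint, so $\sum_{v\notin\mathcal C}b_v\le n-f$.

Draw $\mathcal C$ uniformly. Given $v\notin\mathcal C$, the first other node to which $v$ sends its report is curious with probability $f/(n-1)\ge p$. Hence some $\mathcal C$ satisfies $\sum_{v\notin\mathcal C}a_v\ge p(n-f)$. For this set, some honest $v$ satisfies
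$$a_v\ge p(1+b_v)/2.\tag{12}$$

Take $v$ as the target, and let
$$u=\frac L{\gamma\ell(1+b_v)}\mathbf 1_{E_v}.$$
Since $\ell\ge1$, we have $u\le L/\gamma\le e^L-1$ and $\ln(1+u)\le\ell$. Therefore $\gamma\int\bar\mu u\ln(1+u)\le L$. By (12), $\int\mu_vu\ge pL/(2\gamma\ell)\ge1/(2n)$. Lemma 8 gives
$$e^\epsilon-1\ge\frac\beta{16}\min\Big(\frac{pL}{2\gamma\ell},\ \frac1\gamma\Big).$$
Theorem 9 and $\chi\ge1/n$ give the same inequality with $\sqrt{L/(\gamma n)}$ as the first argument. We conclude with $\max(x,y/2)\ge(x+y)/3$. ∎

On the complete graph, Theorems 11 and 12 match in $n$, $f$, $\epsilon_0$ and $L$ throughout their common range. If instead $f/n\ge\ell/L$, no such protocol divides $e^{\epsilon_0}-1$ by more than $48$.

## 7 Concluding Remarks

Under prediction uncertainty and random participation, the privacy of an anonymous channel is determined by one ratio: the change in the target's density over the total density of the other nodes. Gossip is one application. Any other channel with independent routes or delays can be analyzed by computing the same ratio.

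Three limitations remain. First, our constants are too large for numerical privacy accounting. Second, without dropouts, Proposition 10 shows that a general law must account for exact counting constraints, and we do not know such a law. Third, the limits of Section 6.2 concern one recognizable report per node. They do not apply to secret sharing or to re-encryption at each hop.

## A Model Extensions

### A.1 Higher Participation Rates

Suppose that nodes are silent with probability at least $\rho\in(0,1/2]$, and that (2) holds with $\rho c\ge4000L$. Then $\lambda_j=\rho\nu_j$ is a $(\rho,\rho c)$-cover, and (3) gives $\Psi_L(\Delta,\rho\Lambda)\le\Psi_L(\Delta,\Lambda)/\rho$. By Corollary 5, part 1 of Theorem 1 holds with $40\Psi/\rho$ and $14e^{-L}$. In the attack we now have $\int\nu'h<2$, so part 2 holds with $\Psi/24$. The law is thus tight for every constant dropout rate.

### A.2 Rare Revealing Observations

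Suppose that (2) holds only on a set $G$ with $\int_{G^c}(\nu+\nu')\le\eta$. The proof of Lemma 4 uses the bounds involving $k$ only where $\Delta\ne0$. It therefore applies to $\Delta=(\nu-\nu')\mathbf 1_G$, for which $|\int\Delta|\le\eta$. The omitted part contributes at most $\eta$ to $P\phi-P'\phi$. Hence part 1 of Theorem 1 holds with $\Psi_L(\Delta,\Lambda)$ and $\delta=7e^{-L}+2\eta$.

### A.3 Coordinated Routing

Nodes could try to evade Theorem 12 by batching or mixing reports. This does not remove the factor $f/n$.

**Proposition 13.** *Consider the protocols of Section 6.2, but allow the routes and times of different reports to be arbitrarily correlated. Assume that they remain independent of the inputs and contents. If randomized response is $(\epsilon,\delta)$-DP for every set of $f$ curious nodes and every honest node, then $\epsilon/2+\sqrt\delta\ge q\beta f/n$.*

*Proof.* Let $S_v$ be the set of honest nodes whose report first reaches the adversary from $v$. Let $a_v=\Pr(v\in S_v)$ and $b_v=\mathbb E|S_v|$. The argument for (12) gives a curious set and an honest $v$ with
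$$a_v\ge\frac{qf}{2n}(1+b_v)\ge\frac{qf}n\sqrt{b_v}.$$
Draw the inputs $x_j$ independently and uniformly in $\{\pm1\}$, and let $y_j$ be the contents. The adversary can compute $V=\sum_{j\in S_v}y_j$, which satisfies $\mathbb E[x_vV]=\beta a_v$ and $\mathbb EV^2=b_v$. For $m=\mathbb E[x_v\mid\text{view}]$, the Cauchy–Schwarz inequality gives $\|m\|_2\ge q\beta f/n$.

Let $P_\pm$ be the densities of the view given $x_v=\pm1$. They are mixtures of $(\epsilon,\delta)$-private pairs, so they form such a pair. We have $m=(P_+-P_-)/(P_++P_-)$ and
$$P_+-P_--\tanh(\epsilon/2)(P_++P_-)=\frac2{1+e^\epsilon}(P_+-e^\epsilon P_-).$$
With the symmetric identity, this yields $\mathbb E(|m|-\tanh(\epsilon/2))_+\le\delta$. Since $|m|\le1$, we get $\|m\|_2\le\epsilon/2+\sqrt\delta$. ∎

### A.4 Bounded Start Times

Conditioning on $|\tau|\le4L/p$ changes the law of a start time by at most $2e^{-2L}$ in total variation. For $L\ge\ln n$, doing so for all nodes adds at most $2(1+e^\epsilon)e^{-L}$ to $\delta$ in Theorem 11. The random starts therefore cost $O(L/p)$ rounds.

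## B Detailed Proof of Theorem 11

**(Reduction to a stopped walk)** Implement the muting coin in two stages. An *alarm* rings with probability $p$. If it rings, the sender stays active with probability $s/p$. Otherwise it mutes.

Call *critical* the first round in which the alarm rings or the recipient is curious. Before this round there is a single active node, it is honest, and the adversary sees nothing. Define the trace as $(t,v,o)$, where $t$ is the critical round, $v$ is the active node, and $o$ records the alarm bit and the recipient. Given this trace, the rest of the execution does not depend on the source. The real view is thus a post-processing of the multiset of traces and contents, so it suffices to analyze the latter.

Let $M$ be the transition matrix of the random walk, and let $Q$ be the restriction of $(1-p)M$ to the honest nodes. Let $\kappa_v(o)$ be the probability of the critical outcome $o$ in a round where $v$ is active. Then $\sum_o\kappa_v(o)\le2p$, and
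$$\mu_j(t,v,o)=\kappa_v(o)\sum_{i\ge0}\omega(t-i)\,Q^i(j,v).$$

**(Bounding the posterior)** We have $e^{-pi/2}\le\omega(t-i)/\omega(t)\le e^{pi/2}$. The matrix $Q$ is symmetric, with row sums at least $(1-p)^2$. Since $e^{-p/2}(1-p)^2\ge1-3p$,
$$\bar\mu(t,v,o)\ge\kappa_v(o)\,\omega(t)/(3p).$$
Let $G=\sum_{i\ge0}e^{-pi/2}M^i$. As $Q^i(j,v)\le e^{-pi}M^i(j,v)$, we obtain
$$\mu_j(t,v,o)\le\kappa_v(o)\,\omega(t)\,G(j,v),\qquad\pi_j(t,v,o)\le3p\,G(j,v).\tag{13}$$
For $i\ge1$, the entries of $M^i$ are at most $1/d$. Hence
$$G(j,v)\le\mathbf 1_{j=v}+\frac2{pd}\le3.\tag{14}$$
So $\pi_j\le9p$ for all $j$. For $K$ large, the hypothesis of Theorem 7 holds with $c=1/(10p)$ and $\rho=\gamma/8$. We may therefore use its cover and the estimates (10).

**(Evaluating $\Psi_L$)** For both choices of $(D,\Gamma)$, there is a vector $J\ge0$ such that
$$G(0,v)\le\frac3{pD}+J(v),\qquad\|J\|_2\le\Gamma.$$
For the first choice, this is (14). For the second, the constant eigenvector of $M$ contributes $1/(n(1-e^{-p/2}))\le3/(pn)$ to each entry of $G$. The remainder has operator norm at most $1/(1-\zeta)$, and we take for $J$ the absolute value of its row $0$.

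Split the traces into two sets according to $v$.

*If $J(v)\le3/(pD)$*, then $\pi_0\le18/D$. By (10) and Lemma 2, the value of $T$ for this set is
$$O\Big(\beta\sqrt{L/(\gamma D)}+\beta L/(\gamma D)\Big).$$
The first term dominates, because $L/(\gamma D)\le pL/\gamma\le1$.

*If $J(v)>3/(pD)$*, then $G(0,v)\le2J(v)$. By (13), the integral of $\mu_0\pi_0$ over this set is at most
$$\sum_v2p\cdot3p\cdot4J(v)^2\le24p^2\Gamma^2.$$
Recall that $\pi_0\le9p$ and $\Gamma\ge1$. By (10), we may take $b=288\beta\Gamma p/\gamma$ and $\sigma=b\sqrt\gamma$. Then
$$T(\sigma,b)=\frac{bL}{\ln(1+\sqrt{L/\gamma})}\le\frac{2bL}\ell.$$

Lemma 2 and Corollary 5 now give the stated bound.

**(Removing dropouts on the complete graph)** With probability $(1-p)^2\ge1/2$, the first round is not critical. The report is then at a uniform honest node, whatever its source. Hence every $\mu_j$ dominates a common density $\mu_*$ of mass at least $1/2$. Set
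$$\xi=\tfrac12qe^{-\epsilon_0}\mu_*\bar R.$$
This density has mass at least $\gamma/8$, and it is dominated by $\nu$, $\nu'$ and every $\nu_j$.

Subtract $\xi$ from all these densities. In the resulting instance, each node is silent with probability $1-q+\int\xi\ge\gamma/8$. The original view can be simulated from the new one. Indeed, the size of the multiset reveals the number of silent nodes. For each of them, independently, we add an observation with density $\xi/(1-q+\int\xi)$, or nothing with the remaining probability.

It remains to bound the privacy of the new instance. We have
$$\nu_j-\xi\ge\tfrac12qe^{-\epsilon_0}\mu_j\bar R\ge(\gamma/8)\mu_j\bar R.$$
The target's densities have decreased, and their difference is unchanged. So the cover $\lambda_j=(\gamma/8)\mu_j\bar R$ and the estimates (10) remain valid, and the same bound follows for every $q\in[1/2,1]$. ∎
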